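# A FINITE LENGTH THEOREM FOR AVERAGED STEEPEST DESCENT IN EUCLIDEAN SPACES AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the averaged iteration $x_{n+1}=(1-\lambda_n)x_n+\lambda_nT_nx_n$ for a differentiable quasiconvex function $\psi$ on $\mathbb R^d$. The mappings $T_n$ are only required to fix stationary points, not to increase $\psi$, and to move at a uniformly acute angle to $-\nabla\psi$. If $\sup_n\lambda_n<1$, we prove that every bounded orbit has finite length and hence converges. When $\psi$ has a minimizer, the length is at most a constant times the sum of the initial distance to the minimizers and the longest step, and the constant does not depend on $\psi$. No Lipschitz, sufficient decrease or Łojasiewicz condition is needed. In particular, steepest descent with exact line search and any fixed relaxation factor in $(0,1)$ converges to a minimizer of every continuously differentiable convex function on $\mathbb R^d$ whose set of minimizers is nonempty and bounded. This is known to be false for the factor $1$. Examples show that the general theorem fails in infinite dimensions, and that the existence of a minimizer does not by itself keep the orbit bounded.

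**Keywords.** Convex minimization problem; Exact line search; Finite length; Krasnoselskii–Mann iteration; Steepest descent method.

**2020 Mathematics Subject Classification.** 47J26, 65K05, 90C25, 52A20.

## 1. Introduction

Let $X$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $\psi:X\to\mathbb R$ be convex and continuously differentiable. We consider the problem

$$\text{find } x^*\in X \text{ such that } \psi(x^*)=\min_{x\in X}\psi(x), \tag{1.1}$$

and write $\mathbb S$ for its solution set. For every $\gamma>0$, $\mathbb S$ is the fixed point set of $T=I-\gamma\nabla\psi$. If $\nabla\psi$ is $L$-Lipschitz and $\gamma\le 2/L$, then $T$ is nonexpansive [2]. In that case (1.1) can be treated by the iteration of Krasnoselskii and Mann [13, 14]:

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n. \tag{1.2}$$

Sahu and Yao [17] asked for a convergent hybrid steepest descent method when $\nabla\psi$ is not Lipschitzian. Their method combines an averaging step of type (1.2) with a perturbation that selects a particular minimizer. Its analysis assumes that $I-\nabla\psi$ is uniformly continuous and nearly asymptotically nonexpansive, so a hypothesis of Lipschitz type remains.

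There is another property that a gradient step can be given for every $\psi$, by a line search, namely $\psi(Tx)\le\psi(x)$. The oldest example is Cauchy's exact line search. Without averaging, this property does not give convergence. Bolte and Pauwels [4, Section 5.3] constructed, for each $k\ge2$, a coercive $C^k$ convex function on $\mathbb R^2$ on which steepest descent with exact line search is bounded and does not converge. This suggests the following question.

**Problem 1.1.** Suppose that $T$ is a steepest descent step about which we know only that $\psi(Tx)\le\psi(x)$. Does the averaging in (1.2) force bounded orbits to converge? In particular, does it repair Cauchy's method?

There are three standard ways to prove convergence of descent iterates, and none of them applies here.

The first is quasi-Fejér monotonicity, used by Burachik, Graña Drummond, Iusem and Svaiter [5] and by Kiwiel and Murty [12]. It derives square summability of the steps from a sufficient decrease test with bounded step sizes, or from a regularized line search. Its variable metric form [6] also restricts how the metrics may vary.

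The second uses a Łojasiewicz inequality together with sufficient decrease [1]. Smooth convex functions need not satisfy such an inequality [4].

The third is geometric. Manselli and Pucci [15] bounded the length of steepest descent curves of quasiconvex functions by means of mean width. This developed into the theory of self-contracted curves [8, 18] and their relaxations [9]. That theory covers gradient descent on convex functions with short steps, such as steps at most $1/L$ [3, 11]. The orbits in Problem 1.1, however, need not be self-contracted or Fejér monotone, and they obey no uniform sufficient decrease inequality (Example 2.1).

Relaxed Cauchy steps have been studied for quadratic functions, for instance by Raydan and Svaiter [16]. For general functions, the classical arguments for line search methods [7, 10] show that cluster points are stationary, but not that there is only one.

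We answer Problem 1.1 affirmatively in $\mathbb R^d$. If $\sup_n\lambda_n<1$, then

$$\sum_{i<n}\|x_{i+1}-x_i\|\le C\Big(\|x_0-z\|+\max_{i<n}\|x_{i+1}-x_i\|\Big)\quad\text{whenever }\psi(z)\le\psi(x_n), \tag{1.3}$$

with $C$ independent of $\psi$ and $T$. The function need only be differentiable and quasiconvex, the mapping may change at every step, and its direction may make any uniformly acute angle with $-\nabla\psi$. We treat (1.1) itself and do not prescribe which minimizer is reached.

Section 3 contains the proof of (1.3), together with examples showing the limits of the result. One of them answers the first question of Problem 1.1 negatively in infinite dimensions. Section 4 treats exact line search, backtracking with simple decrease, and variable metrics.

## 2. Preliminaries

A function $\psi:X\to\mathbb R$ is *quasiconvex* if its sublevel sets are convex. If it is also differentiable, then differentiation along the segment $[x,p]$ gives

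$$\psi(p)\le\psi(x)\ \Longrightarrow\ \langle\nabla\psi(x),p-x\rangle\le0. \tag{2.1}$$

The *length* of a sequence $\{x_n\}$ is $\sum_n\|x_{n+1}-x_n\|$. A sequence of finite length converges.

### 2.1. Descent mappings.

**Definition 2.1.** Let $\psi:X\to\mathbb R$ be differentiable and let $\delta\in(0,1]$. A mapping $T:X\to X$ is a *$\delta$-descent mapping* for $\psi$ if, for every $x\in X$,

(i) $\psi(Tx)\le\psi(x)$;

(ii) $\langle-\nabla\psi(x),Tx-x\rangle\ge\delta\|\nabla\psi(x)\|\,\|Tx-x\|$;

(iii) $Tx=x$ if $\nabla\psi(x)=0$.

Continuity of $T$ is not required. The case $\delta=1$ is steepest descent, with any step that does not increase $\psi$.

**Example 2.1.** Let $X=\mathbb R$, $0<\varepsilon<1/4$ and $\psi(x)=[\varepsilon-x]_+^2$, where $[t]_+=\max\{t,0\}$. From $x_0=0$, an exact line search may return $Tx_0=1$, and $\lambda_0=1/2$ gives $x_1=1/2$. This step moves away from the minimizer $\varepsilon$. Moreover,

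$$\psi(x_0)-\psi(x_1)=\varepsilon\,|\psi'(x_0)|\,|x_1-x_0|,$$

so averaging gives no uniform sufficient decrease. Letting $\varepsilon\to0$ also shows that the last term in (1.3) cannot be omitted.

For $\psi(x)=x^2$, $T=-I$, $\lambda_n=0.95$ and $x_0=1$, we have $|x_2-x_1|>|x_2-x_0|$. This orbit is not self-contracted.

The next lemma is used only for the counterexamples.

**Lemma 2.1.** *Let $\lambda\in(0,1)$, and let $\{x_n\}_{n\ge1}$ and $\{q_n\}_{n\ge1}$ in $X$ satisfy $x_{n+1}=(1-\lambda)x_n+\lambda q_n\ne x_n$. Let $a_n$ be the unit vector in the direction of $x_{n+1}-x_n$. Suppose that there are $z\in X$ and numbers $\varepsilon_m>0$ such that, for every $m$,*

$$\langle a_m,p-x_m\rangle\ge\varepsilon_m\quad\text{for all }p\in\{z\}\cup\{x_j:j\ne m\}\cup\{q_j:j\ge m\}.$$

*Then there are a convex function $\psi$ with Lipschitz gradient, minimized at $z$, and a $1$-descent mapping $T$ for $\psi$ such that $Tx_n=q_n$ for all $n$.*

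*Proof.* Put $\psi_m(x)=[\varepsilon_m-\langle a_m,x-x_m\rangle]_+^2$. This function is convex, has a $2$-Lipschitz gradient, and vanishes together with its gradient at the points $p$ listed above. Choose successively $c_m\in(0,2^{-m}]$ such that

$$c_m\psi_m(q_n)\le2^{-m}c_n\varepsilon_n^2\quad\text{for all }n<m.$$

Then $\psi=\sum_mc_m\psi_m$ is finite, nonnegative and convex, has a Lipschitz gradient, and vanishes at $z$. Furthermore,

$$-\nabla\psi(x_n)=2c_n\varepsilon_na_n,\qquad \psi(q_n)=\sum_{m>n}c_m\psi_m(q_n)\le c_n\varepsilon_n^2=\psi(x_n).$$

The points $x_n$ are distinct. Set $Tx_n=q_n$, and $Tx=x$ elsewhere. □

### 2.2. Chains.

We now isolate the geometry of an averaged orbit. For points $x_0,\dots,x_N$ in $\mathbb R^d$ and $\kappa\in(0,1]$, write

$$v_n=x_{n+1}-x_n,\qquad t_n=\sum_{i<n}\|v_i\|,\qquad y_n=x_{n+1}+\kappa v_n.$$

Thus $y_n$ is obtained by prolonging the $n$th step, and

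$$(1+\kappa)x_{n+1}=\kappa x_n+y_n. \tag{2.2}$$

**Definition 2.2.** Let $\delta,\kappa\in(0,1]$ and $\eta\ge0$. A *$(\delta,\kappa,\eta)$-chain* consists of points $x_0,\dots,x_N$, with $N\ge1$ and all $v_n\ne0$, and vectors $a_0,\dots,a_{N-1}$ of norm at most $1$, such that

(C1) $\langle a_n,v_n\rangle\ge\delta\|v_n\|$ for $0\le n<N$;

(C2) $\langle a_m,y_n-x_m\rangle\ge-\eta(t_{n+1}-t_m)$ for $0\le m\le n<N$.

Its *length*, *mesh* and *advance* are, respectively,

$$\ell=t_N,\qquad s=\max_{n<N}\|v_n\|,\qquad h=\max_{n<N}\langle a_n,x_n-x_0\rangle\ge0.$$

Averaged orbits will give chains with $\eta=0$. We allow $\eta>0$ so that chains can be projected onto hyperplanes.

The definition is invariant under translations and dilations of the points, and it becomes weaker as $\eta$ increases. For $m<k$, the points $x_m,\dots,x_k$ and the vectors $a_m,\dots,a_{k-1}$ form a chain with the same parameters. We call it the *subchain* $[m,k]$.

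We call $x_n$ $(n\le N)$ and $y_n$ $(n<N)$ the *marked points of index $n$*. We assign them the *times* $t(x_n)=t_n$ and $t(y_n)=t_{n+1}$. Marked points are distinguished by their labels, even if they coincide in space.

**Lemma 2.2.** *Every marked point $p$ of a $(\delta,\kappa,\eta)$-chain satisfies $\|p-x_0\|\le2t(p)$. If $m<N$ and $p$ has index at least $m$, then*

$$\langle a_m,p-x_m\rangle\ge-\eta\,t(p). \tag{2.3}$$

*Proof.* The first assertion follows from $\kappa\le1$. For $p=y_n$, (2.3) follows from (C2). By (2.2), each $x_n$ with $n>m$ is a convex combination of $x_m,y_m,\dots,y_{n-1}$, which gives (2.3) for $p=x_n$. □

## 3. Main results

Let $\mathrm P(d)$ denote the following statement:

> For all $\delta,\kappa\in(0,1]$ there are $\eta>0$ and $C\ge1$ such that every $(\delta,\kappa,\eta)$-chain in $\mathbb R^d$ satisfies $\ell\le C(h+s)$.

Our first result handles chains whose vectors $a_n$ lie close to a hyperplane.

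**Proposition 3.1.** *Let $d\ge1$, assume $\mathrm P(d-1)$, and let $\delta,\kappa\in(0,1]$. There are $\beta\in(0,\delta/2]$ and $A\ge1$ with the following property. If a $(\delta,\kappa,\beta)$-chain in $\mathbb R^d$ and a unit vector $e$ satisfy $|\langle a_n,e\rangle|\le\beta$ for all $n$, then*

$$\ell\le A(h+s).$$

*Proof.* Let $\eta'$ and $C'$ be given by $\mathrm P(d-1)$ for the parameters $\delta/2$ and $\kappa$. Set

$$\beta=\min\Big\{\frac\delta2,\frac{\delta\eta'}6,\frac{\delta}{4C'}\Big\},\qquad A=\frac{4C'}\delta.$$

Let $P$ be the orthogonal projection onto $e^\perp$. By (C1),

$$\|Pv_n\|\ge\langle Pa_n,Pv_n\rangle\ge(\delta-\beta)\|v_n\|\ge\tfrac\delta2\|v_n\|\ge\tfrac\delta2\|Pv_n\|.$$

Since $\|y_n-x_m\|\le2(t_{n+1}-t_m)$ for $m\le n$, (C2) gives

$$\langle Pa_m,Py_n-Px_m\rangle\ge-3\beta(t_{n+1}-t_m)\ge-\eta'\sum_{i=m}^n\|Pv_i\|.$$

So the projected points and vectors form a $(\delta/2,\kappa,\eta')$-chain in $e^\perp$. Its length is at least $\delta\ell/2$, its mesh is at most $s$, and its advance is at most $h+\beta\ell$. Hence

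$$\tfrac\delta2\ell\le C'(h+\beta\ell+s)\le C'(h+s)+\tfrac\delta4\ell,$$

and the assertion follows. □

**Theorem 3.1.** *The statement $\mathrm P(d)$ holds for every $d$.*

The proof pays for length by the shrinking of the convex hull of the remaining marked points. This use of mean width is due to Manselli and Pucci [15]; see also [8]. An induction on dimension for self-contracted curves appears in [18]. In our setting a single step need not shrink the hull at all. Steps 2 and 3 below show that a suitable block of steps does.

*Proof.* There are no chains in dimension $0$, so $\mathrm P(0)$ holds. Let $d\ge1$, assume $\mathrm P(d-1)$, and fix $\delta$ and $\kappa$. Take $\beta$ and $A$ from Proposition 3.1, and put

$$\varepsilon_0=\frac\beta{8A},\qquad\theta=\frac1{2A}.$$

Choose an integer $Q\ge1$ such that, among any $Q+1$ points of the closed unit ball of $\mathbb R^d$, two are at distance at most $\varepsilon_0$.

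Throughout the proof, "chain" means a $(\delta,\kappa,\eta)$-chain in $\mathbb R^d$ with $\eta\le\beta$. All constants depend only on $d,\delta,\kappa$. We choose $\eta$ at the end.

**Step 1.** *With $B=3^Q/\varepsilon_0$, every chain satisfies*

$$\max_n\|x_n-x_0\|\le B(h+s+\eta\ell). \tag{3.1}$$

We may assume that $x_0=0$ and $h+s+\eta\ell=1$. Suppose that (3.1) fails. For $i=0,\dots,Q$, take the first point $x_n$ whose norm is at least $3^i/\varepsilon_0$. Since $s\le1$, its norm is at most $\frac32\cdot3^i/\varepsilon_0$. Applying the definition of $Q$ to the directions of these points, we find $m<j$ such that, with $r=\|x_m\|$ and $e=x_j/\|x_j\|$,

$$\varepsilon_0r\ge1,\qquad\|x_j\|\ge2r,\qquad\|x_m-re\|\le\varepsilon_0r.$$

Let $n<j$. The inequality $\langle a_n,p-x_n\rangle\ge-1$ holds for $p=0$ because $h\le1$, and for $p=x_j$ by (2.3). It therefore holds on the segment $[0,x_j]$. In particular,

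$$\langle a_n,p-x_n\rangle\ge-1\quad\text{for }p\in\{0,\,re,\,2re\}. \tag{3.2}$$

Let $k$ be the first index with $t_k-t_m\ge\beta r/2$. Since $t_j-t_m\ge r$, we have $m<k\le j$. For $m\le n<k$, (3.2) gives

$$r|\langle a_n,e\rangle|\le1+\|x_n-re\|\le(2\varepsilon_0+\beta/2)r\le\beta r$$

and

$$\langle a_n,x_n-x_m\rangle\le1+\|re-x_m\|\le2\varepsilon_0r.$$

The mesh is at most $1\le\varepsilon_0r$. Proposition 3.1, applied to $[m,k]$, now yields $\beta r/2\le3A\varepsilon_0r=3\beta r/8$. This contradiction proves (3.1).

For the next two steps, call a chain *normalized* if $x_0=0$ and there is an index $n_0$ such that

$$t_{n_0+1}=1,\qquad\|v_{n_0}\|\ge\theta,\qquad\|v_n\|\le\theta t_{n+1}\ \text{ for }n>n_0. \tag{3.3}$$

Every chain can be normalized by a translation and a dilation. Indeed, take for $n_0$ the last index with $\|v_n\|\ge\theta t_{n+1}$, noting that $n=0$ has this property. In a normalized chain,

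$$\|v_n\|\le1+\theta t_{n+1}\ \text{ for all }n,\qquad t_{n+1}\le2t_n\ \text{ for }n>n_0. \tag{3.4}$$

**Step 2.** *There is $\sigma\in(0,1)$ such that every normalized chain admits a unit vector $w_0$ with*

$$\langle w,p\rangle\ge-\frac2\sigma\big(1+\eta\,t(p)\big) \tag{3.5}$$

*for all marked points $p$ and all $w$ with $\|w-w_0\|\le\sigma$.*

Set

$$\tau=\frac\beta{2(d+1)},\qquad K=\frac{7A}\tau,\qquad\sigma=(1+K)^{-(d+1)}.$$

Call a marked point $p$ *remote* if $\sigma\|p\|\ge1+\eta\,t(p)$. We claim that every convex combination of the directions $p/\|p\|$ of remote points has norm greater than $\sigma$.

Suppose not. By Carathéodory's theorem there are remote points $p_1,\dots,p_q$, with $q\le d+1$ and directions $u_i$, and weights $0<\mu_1\le\dots\le\mu_q$ of sum $1$, such that $\|\sum_i\mu_iu_i\|\le\sigma$.

Put $S_i=\sigma+\sum_{j<i}\mu_j$. Some index $i_0\le q$ satisfies $\mu_{i_0}\ge KS_{i_0}$, since otherwise $1<S_{q+1}\le(1+K)^q\sigma\le1$. With $S=S_{i_0}$ we have

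$$\Big\|\sum_{i\ge i_0}\mu_iu_i\Big\|\le S,\qquad\sigma\le S\le\frac{\mu_i}K\le\frac1K\quad(i\ge i_0). \tag{3.6}$$

Let $R=\min_{i\ge i_0}\|p_i\|$. Then $R\ge1/\sigma\ge K$, and $t(p_i)\ge R/2>\tau R$ for $i\ge i_0$. Let $k$ be the first index with $t_k\ge\tau R$, and let $n<k$. For $i\ge i_0$ we have $t(p_i)>t_n$, so $p_i$ has index at least $n$. By (2.3) and remoteness,

$$\langle a_n,u_i\rangle\ge\frac{\langle a_n,x_n\rangle}{\|p_i\|}-\sigma\quad(i\ge i_0). \tag{3.7}$$

Multiply by $\mu_i$ and sum over $i\ge i_0$. By (3.6),

$$\langle a_n,x_n\rangle\sum_{i\ge i_0}\frac{\mu_i}{\|p_i\|}\le2S,\qquad\text{while}\qquad\sum_{i\ge i_0}\frac{\mu_i}{\|p_i\|}\ge\frac{KS}R.$$

Hence the subchain $[0,k]$ has advance at most $2R/K$.

Since $\|x_n\|\le\tau R$, (3.7) also gives $\langle a_n,u_i\rangle\ge-\tau-\sigma$ for $i\ge i_0$. With (3.6), this implies

$$\mu_q\langle a_n,u_q\rangle\le S+\tau+\sigma\le2\tau.$$

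As $\mu_q\ge1/(d+1)$, we obtain $|\langle a_n,u_q\rangle|\le2(d+1)\tau=\beta$. Proposition 3.1 therefore applies to $[0,k]$. Using (3.4) and $R\ge K$, we get

$$t_k\le A\Big(\frac{2R}K+1+\theta t_k\Big)\le\frac{3AR}K+\frac{t_k}2.$$

Thus $t_k\le6AR/K<\tau R$, a contradiction. The claim is proved.

If there are remote points, let $w_0$ be the direction of the point of least norm in the convex hull of their directions. By the claim, $\langle w_0,p\rangle\ge\sigma\|p\|$ for all remote $p$. If there are none, let $w_0$ be any unit vector.

Now let $\|w-w_0\|\le\sigma$. For remote $p$ we have $\langle w,p\rangle\ge0$. For the other marked points, (3.5) follows from $\|w\|\le2$.

**Step 3.** *There are $\varepsilon\in(0,1)$ and $M\ge1$ such that every normalized chain of length at least $M$ has an index $k<N$ with $t_k\le M$, and a marked point $p$ of index less than $k$, for which*

$$\langle a_k,p-x_k\rangle<-\varepsilon. \tag{3.8}$$

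Set

$$G=\frac2\kappa,\qquad\zeta=\frac\beta{2G},\qquad r_i=\theta\Big(\frac\zeta{2A}\Big)^i,\qquad\varepsilon=r_Q,\qquad M=4^Q.$$

Suppose that the assertion fails for some normalized chain with $\ell\ge M$. For $k<N$ with $t_k\le M$, define

$$f_k(x)=\langle a_k,x-x_k\rangle+\varepsilon.$$

This function is affine and $1$-Lipschitz. It equals $\varepsilon$ at $x_k$ and is nonnegative at all marked points of index less than $k$.

For $j<k$, (2.2) gives $(1+\kappa)f_k(x_{j+1})=\kappa f_k(x_j)+f_k(y_j)$. Hence $f_k(x_j)$ and $f_k(x_{j+1})$ both lie in $[0,Gf_k(x_{j+1})]$, so that

$$f_k(x_j)\le Gf_k(x_{j+1}),\qquad|\langle a_k,v_j\rangle|\le Gf_k(x_{j+1})\qquad(j<k). \tag{3.9}$$

This is the point where the prolongation of the steps, and thus averaging, is essential.

Starting from the index $n_0$ in (3.3), we construct $n_0<n_1<\dots<n_Q<N$ such that

$$\|v_{n_i}\|\ge r_i,\quad t_{n_i+1}\le4^i\quad(i\le Q),\qquad t_{n_{i+1}}-t_{n_i+1}\le\zeta r_i\quad(i<Q). \tag{3.10}$$

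Suppose that $n_i$ has been found, with $i<Q$, and put $m=n_i+1$. Let $k$ be the first index with $t_k-t_m\ge\zeta r_i$. It exists because $t_m+\zeta r_i\le4^i+1\le M\le\ell$. For $m\le n<k$ we have $t_n\le M$ and

$$0\le f_n(x_m)\le\varepsilon+\zeta r_i\le2\zeta r_i.$$

The lower bound shows that $[m,k]$ has advance at most $\varepsilon\le r_{i+1}$. The upper bound and (3.9) give $|\langle a_n,v_{n_i}\rangle|\le\beta r_i\le\beta\|v_{n_i}\|$. By Proposition 3.1, the mesh $s'$ of $[m,k]$ satisfies

$$2Ar_{i+1}=\zeta r_i\le A(r_{i+1}+s').$$

So we can choose $n_{i+1}$ with $m\le n_{i+1}<k$ and $\|v_{n_{i+1}}\|\ge r_{i+1}$. By (3.4), $t_{n_{i+1}+1}\le2(4^i+1)\le4^{i+1}$. This completes the construction.

Now fix $1\le l\le Q$ and write $f=f_{n_l}$. We show by downward induction that

$$f(x_{n_i+1})\le2\zeta r_i\qquad(0\le i<l). \tag{3.11}$$

By (3.10), $f(x_{n_i+1})\le\zeta r_i+f(x_{n_{i+1}})$. If $i+1=l$, the last term is $\varepsilon\le\zeta r_i$. Otherwise, (3.9) and the induction hypothesis bound it by $2G\zeta r_{i+1}=\beta r_{i+1}\le\zeta r_i$. This proves (3.11).

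From (3.9) and (3.11), for all $i<l$,

$$|\langle a_{n_l},v_{n_i}\rangle|\le\beta\|v_{n_i}\|\le\tfrac\delta2\|v_{n_i}\|.$$

Comparison with (C1) gives $\|a_{n_l}-a_{n_i}\|\ge\delta/2>\varepsilon_0$. The $Q+1$ vectors $a_{n_0},\dots,a_{n_Q}$ contradict the choice of $Q$.

**Step 4.** *Summation.* For an arbitrary chain and $0\le n\le N$, define

$$\varphi_n(w)=\min\{\langle w,p\rangle+2\eta\,t(p):p\text{ is a marked point of index at least }n\}.$$

Let $\Phi_n$ be the mean value of $\varphi_n$ over the ball $\{\|w\|\le2\}$. Both $\varphi_n(w)$ and $\Phi_n$ are nondecreasing in $n$. Put

$$\xi=\frac{\varepsilon\sigma}{16M},\qquad c=\frac\varepsilon{2M}\Big(\frac{\xi\sigma}2\Big)^d,\qquad\eta=\min\Big\{\beta,\frac\varepsilon{16M},\frac c{8B+4}\Big\}.$$

We claim that, for every $m<N$, at least one of the following holds:

(I) $t_N-t_m\le Ms/\theta$;

(II) there is $k$ with $m<k<N$ and $\Phi_k-\Phi_m\ge c(t_k-t_m)$.

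For $k\ge m$, the difference $\varphi_k-\varphi_m$ depends only on the subchain $[m,N]$. It is unchanged by translations of space or time, and it scales like length under dilations. We may therefore normalize $[m,N]$ and relabel it so that $m=0$.

If its length is less than $M$, then (I) holds, because it contains a step of length at least $\theta$. Otherwise take $w_0$ from Step 2, and take $k$ and $p$ from Step 3. Let

$$w=a_k+\xi w',\qquad\|w'-w_0\|\le\sigma.$$

These vectors $w$ fill a ball of radius $\xi\sigma$ inside $\{\|w\|\le2\}$. If $p'$ is a marked point of index at least $k$, then (2.3), (3.5) and $2\xi/\sigma\le\varepsilon/8$ give

$$\langle w,p'\rangle+2\eta\,t(p')\ge\langle a_k,x_k\rangle+\eta\,t(p')-\frac{2\xi}\sigma\big(1+\eta\,t(p')\big)\ge\langle a_k,x_k\rangle-\frac\varepsilon8.$$

On the other hand, $t(p)\le t_k\le M$ and $\|p\|\le2M$. So (3.8) gives

$$\langle w,p\rangle+2\eta\,t(p)\le\langle a_k,x_k\rangle-\varepsilon+4\xi M+2\eta M\le\langle a_k,x_k\rangle-\frac{5\varepsilon}8.$$

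Thus $\varphi_k-\varphi_0\ge\varepsilon/2$ on the small ball, and $\varphi_k-\varphi_0\ge0$ everywhere. Hence $\Phi_k-\Phi_0\ge cM\ge ct_k$, which is (II).

Return to the whole chain, translated so that $x_0=0$. Start at $m=0$ and apply (II) repeatedly until (I) holds. Summing, we obtain

$$c\Big(\ell-\frac{Ms}\theta\Big)\le\Phi_N-\Phi_0.$$

Let $D=\max_n\|x_n\|$. For $\|w\|\le2$ we have $\varphi_N(w)\le2D+2\eta\ell$ and $\varphi_0(w)\ge-2(D+s)$. By (3.1) and the choice of $\eta$,

$$\Phi_N-\Phi_0\le(4B+2)(h+s+\eta\ell)\le(4B+2)(h+s)+\frac c2\ell.$$

Therefore $\mathrm P(d)$ holds with $C=(8B+4)/c+2M/\theta$. □

We now turn to the iteration. Let $\psi:\mathbb R^d\to\mathbb R$ be differentiable and quasiconvex, and fix $\delta\in(0,1]$.

**Algorithm 3.1.** Averaged descent method

Step 0: Take any $x_0\in\mathbb R^d$.

Step 1: Given $x_n$, select a $\delta$-descent mapping $T_n$ for $\psi$ and $\lambda_n\in[0,1)$, and set

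$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nT_nx_n.$$

We use the following assumptions. The last two serve only to identify the limit.

(A1) $\lambda_n\le b$ for all $n$ and some $b\in(0,1)$;

(A2) $\sum_n\lambda_n=\infty$;

(A3) if a subsequence satisfies $x_{n_k}\to u$ and $T_{n_k}x_{n_k}-x_{n_k}\to0$, then $\nabla\psi(u)=0$.

**Theorem 3.2.** *Let $\psi:\mathbb R^d\to\mathbb R$ be differentiable and quasiconvex, and let $\{x_n\}$ be generated by Algorithm 3.1 under (A1). There is a constant $C=C(d,\delta,b)$ such that the following hold.*

**(a)** *Estimate (1.3) holds for every $n\ge1$ and every $z$ with $\psi(z)\le\psi(x_n)$. In particular, if the set $\mathbb S$ of minimizers is nonempty, then*

$$\sum_{n=0}^\infty\|x_{n+1}-x_n\|\le C\Big(\operatorname{dist}(x_0,\mathbb S)+\sup_n\|x_{n+1}-x_n\|\Big). \tag{3.12}$$

**(b)** *Suppose that $\sup_n\|x_{n+1}-x_n\|<\infty$. Then either $\{x_n\}$ has finite length, or else $\mathbb S=\emptyset$, $\|x_n\|\to\infty$ and $\psi(x_n)\to\inf\psi$. In particular, every bounded orbit has finite length and converges.*

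**(c)** *If $\{x_n\}$ has finite length and (A2)–(A3) hold, then its limit $x^*$ satisfies $\nabla\psi(x^*)=0$. If, in addition, $\psi$ is convex, then $x^*\in\mathbb S$.*

*Proof.* **(a)** Put $\kappa=1-b$. Since $(1+\kappa)\lambda_i\le(2-b)b\le1$, both $x_{i+1}$ and $y_i=x_{i+1}+\kappa(x_{i+1}-x_i)$ lie on the segment $[x_i,T_ix_i]$. By quasiconvexity, $\{\psi(x_i)\}$ is nonincreasing and

$$\psi(y_i)\le\psi(x_i)\le\psi(x_m)\qquad(m\le i).$$

Delete the zero steps from $x_0,\dots,x_n$. If no step remains, there is nothing to prove. At each remaining step $\nabla\psi(x_i)\ne0$, and we set $a_i=-\nabla\psi(x_i)/\|\nabla\psi(x_i)\|$. Definition 2.1(ii) gives (C1), and (2.1) gives (C2) with $\eta=0$.

If $\psi(z)\le\psi(x_n)$, then (2.1) also gives

$$\langle a_i,x_i-x_0\rangle\le\langle a_i,z-x_0\rangle\le\|x_0-z\|.$$

Thus $h\le\|x_0-z\|$, and Theorem 3.1 yields (1.3). To obtain (3.12), let $n\to\infty$ and minimize over $z\in\mathbb S$.

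**(b)** Suppose that the length is infinite. Taking $z=x_n$ in (1.3) shows that $\|x_n\|\to\infty$. For any fixed $z$, the inequality in (1.3) fails for all large $n$, so $\psi(x_n)<\psi(z)$ for those $n$. Hence $\mathbb S=\emptyset$ and $\psi(x_n)\to\inf\psi$.

**(c)** We have $\sum_n\lambda_n\|T_nx_n-x_n\|<\infty$. By (A2), $\liminf_n\|T_nx_n-x_n\|=0$, and (A3) applies. □

**Remark 3.1.** If the orbit converges to a minimizer, its length is at least each of the two terms in parentheses in (3.12). So (3.12) determines the length up to a factor depending only on $d,\delta,b$. The constant given by our proof is very large, and we make no claim about its best value.

The example of Bolte and Pauwels [4] shows that $b=1$ cannot be allowed, even for exact line search. The next two examples concern the dimension and the bound on the steps. In both, $\delta=1$ and $\lambda_n=\lambda$ is an arbitrary number in $(0,1)$.

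**Example 3.1** (A bounded orbit that does not converge weakly). Let $X=\ell^2(\mathbb Z)\oplus\mathbb R$, and let $\{e_n\}$ be the standard basis of $\ell^2(\mathbb Z)$. Put

$$\rho=1-\lambda,\qquad u_n=\lambda\sum_{k\ge0}\rho^ke_{n-k},\qquad c=\frac\lambda{2-\lambda}.$$

Then $u_{n+1}=\rho u_n+\lambda e_{n+1}$ and $\langle u_m,u_j\rangle=c\rho^{|m-j|}$. Consequently,

$$\langle u_{m+1}-u_m,\,p-u_m\rangle\ \begin{cases}\ge c\lambda,&p=0,\ \ p=u_j\ (j>m),\ \text{ or }\ p=e_{j+1}\ (j\ge m),\\ =c\lambda(1-\rho^{m-j})\ge c\lambda^2,&p=u_j\ (j<m).\end{cases}$$

For $n\ge1$ and $\zeta>0$, define

$$x_n=\big(u_n,(-1)^n\zeta\big),\qquad q_n=\Big(e_{n+1},(-1)^{n+1}\frac{2-\lambda}\lambda\zeta\Big).$$

Then $x_{n+1}=(1-\lambda)x_n+\lambda q_n$. The last coordinate changes each of the above inner products by at most $4\zeta^2/\lambda$. For small $\zeta$, Lemma 2.1 therefore applies with $z=0$.

We may add to the resulting function the squared distance to a ball containing $0$ and all $x_n$ and $q_n$. We obtain a coercive convex function with Lipschitz gradient, and a bounded averaged steepest descent orbit whose last coordinate oscillates.

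**Example 3.2** (An unbounded orbit in $\mathbb R^5$ although a minimizer exists). Let $e_0,e_1,e_2$ be orthonormal. Let $f_0,f_1,f_2$ be unit vectors in the orthogonal plane with pairwise inner products $-1/2$. Read the subscripts of these vectors modulo $3$. Put

$$r_n=2^{-n}\frac\lambda{16},\qquad g_n=e_n+\frac{r_n^2}2e_{n-1}+r_nf_n,\qquad s_0=1,\qquad s_n=\frac{16s_{n-1}}{r_n},$$

and set $x_0=0$, $x_{n+1}=x_n+s_ng_n$ and $q_n=x_n+s_ng_n/\lambda$. For $m\le n$,

$$\langle g_m,g_n\rangle\in\begin{cases}[1,2],&n\equiv m,\\ [-r_0r_n/2,\,0],&n\equiv m+1,\\ [0,\,r_m^2/2],&n\equiv m+2\end{cases}\pmod 3,$$

and $\langle g_{m-1},g_m\rangle=-r_m^2/2$.

Let $p=x_j$ with $j>m$, or $p=q_j$ with $j\ge m$, and expand $\langle g_m,p-x_m\rangle$ as a sum over steps. A negative term has index $n\equiv m+1$ and absolute value at most $s_nr_0r_n/(2\lambda)=s_{n-1}/2$. The term before it is at least $s_{n-1}$. Hence $\langle g_m,p-x_m\rangle\ge s_m/2$.

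For $0\le j<m$, omitting terms with negative subscripts, we have

$$\langle g_m,x_j-x_m\rangle\ge\tfrac12s_{m-1}r_m^2-\tfrac12s_{m-2}r_{m-2}^2-4s_{m-3}\ge\tfrac14s_{m-1}r_m^2.$$

Here we used $s_{n-1}\le s_n/64$ and $s_{m-3}=s_{m-1}r_m^2/32$. Thus Lemma 2.1 applies to $\{x_n\}_{n\ge1}$ with $z=0$. Since $s_n\to\infty$, the orbit is unbounded.

## 4. Applications

We first apply Theorem 3.2 to two line searches that need no information about the modulus of continuity of $\nabla\psi$. If $\nabla\psi(x_n)=0$, the sequence is understood to remain at $x_n$.

**Theorem 4.1.** *Let $\psi:\mathbb R^d\to\mathbb R$ be continuously differentiable and quasiconvex, with $\mathbb S\ne\emptyset$. Let $\delta\in(0,1]$, let $\{\lambda_n\}\subset[0,1)$ satisfy (A1)–(A2), and let*

$$x_{n+1}=x_n+\lambda_n\gamma_nu_n,\qquad\|u_n\|=1,\qquad\langle-\nabla\psi(x_n),u_n\rangle\ge\delta\|\nabla\psi(x_n)\|.$$

*Suppose that one of the following rules is used:*

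(i) *$\gamma_n$ minimizes $\psi(x_n+\gamma u_n)$ over $\gamma\ge0$, and the set $\{\psi\le\psi(x_0)\}$ has finite diameter $\rho$;*

(ii) *$\gamma_n$ minimizes $\psi(x_n+\gamma u_n)$ over $0\le\gamma\le\rho$, for a fixed $\rho\in(0,\infty)$;*

(iii) *$\gamma_n$ is the largest number in $\{\rho,\rho/2,\rho/4,\dots\}$ with $\psi(x_n+\gamma_nu_n)\le\psi(x_n)$, for a fixed $\rho\in(0,\infty)$.*

*Then we have the following:*

**(a)** $\sum_n\|x_{n+1}-x_n\|\le C(d,\delta,b)\,\big(\operatorname{dist}(x_0,\mathbb S)+\rho\big)$.

**(b)** *$\{x_n\}$ converges to a stationary point of $\psi$, which is a minimizer if $\psi$ is convex.*

*Proof.* Rules (i) and (ii) are well defined by compactness. Rule (iii) is well defined because $u_n$ is a descent direction. Put $T_nx_n=x_n+\gamma_nu_n$, and $T_nx=x$ elsewhere. This is a $\delta$-descent mapping, and $\gamma_n\le\rho$ in all three cases. Theorem 3.2 gives (a) and convergence to a point $x^*$.

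If some $x_n$ is stationary, we are done. Otherwise, $\sum_n\lambda_n\gamma_n<\infty$ and (A2) give a subsequence along which $\gamma_n\to0$.

Whenever $\gamma_n<\rho$, there is $\gamma_n'\in[0,2\gamma_n]$ such that

$$\langle\nabla\psi(x_n+\gamma_n'u_n),u_n\rangle\ge0.$$

For (i) and (ii), take $\gamma_n'=\gamma_n$. For (iii), use $\psi(x_n+2\gamma_nu_n)>\psi(x_n)$ and the mean value theorem. Along the subsequence we therefore have

$$\delta\|\nabla\psi(x_n)\|\le\|\nabla\psi(x_n+\gamma_n'u_n)-\nabla\psi(x_n)\|\to0,$$

by continuity of $\nabla\psi$ at $x^*$. Hence $\nabla\psi(x^*)=0$. □

The theorem includes steepest descent with respect to any norm on $\mathbb R^d$. For example, greedy coordinate descent corresponds to $\delta=d^{-1/2}$.

A finite convex function on $\mathbb R^d$ with a nonempty bounded set of minimizers has bounded sublevel sets. Rule (i) thus answers the second question of Problem 1.1 in $\mathbb R^d$.

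**Corollary 4.1.** *Let $\psi:\mathbb R^d\to\mathbb R$ be convex and continuously differentiable, with $\mathbb S$ nonempty and bounded. For every $\lambda\in(0,1)$ and every $x_0$, any sequence satisfying*

$$x_{n+1}=x_n-\lambda\gamma_n\nabla\psi(x_n),\qquad\gamma_n\in\operatorname*{arg\,min}_{\gamma\ge0}\psi\big(x_n-\gamma\nabla\psi(x_n)\big),$$

*has finite length and converges to a point of $\mathbb S$.*

When the gradient is Lipschitz and the steps stay below $2/L$ by a fixed factor, the longest step in (3.12) can be estimated in advance.

**Theorem 4.2.** *Let $\psi:\mathbb R^d\to\mathbb R$ be quasiconvex with $L$-Lipschitz gradient, where $L>0$, and suppose that $\mathbb S\ne\emptyset$. Let $b\in(0,1)$ and $\delta\in(0,1]$. Let $H_n$ be symmetric positive definite matrices with $\|H_n\|\le2b/L$ and condition number at most $1/\delta$, and let*

$$x_{n+1}=x_n-H_n\nabla\psi(x_n).$$

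*Then we have the following:*

**(a)** $\sum_n\|x_{n+1}-x_n\|\le C(d,\delta,b)\big(1+\sqrt{b/(1-b)}\big)\operatorname{dist}(x_0,\mathbb S)$.

**(b)** *If $\sum_n\|H_n\|=\infty$, then the limit of $\{x_n\}$ is stationary.*

*Proof.* For every vector $g$,

$$\langle g,H_ng\rangle\ge\delta\|g\|\,\|H_ng\|,\qquad\langle g,H_ng\rangle\ge\frac L{2b}\|H_ng\|^2.$$

Combine these with the inequality $\psi(x+v)\le\psi(x)+\langle\nabla\psi(x),v\rangle+\frac L2\|v\|^2$. They show that $T_n=I-b^{-1}H_n\nabla\psi$ is a $\delta$-descent mapping, so the iteration is Algorithm 3.1 with $\lambda_n=b$. They also give

$$\frac L2\Big(\frac1b-1\Big)\|x_{n+1}-x_n\|^2\le\psi(x_n)-\psi(x_{n+1})\le\psi(x_0)-\min\psi\le\frac L2\operatorname{dist}(x_0,\mathbb S)^2.$$

Now (a) follows from (3.12). Part (b) follows from (a) and $\|x_{n+1}-x_n\|\ge\delta\|H_n\|\,\|\nabla\psi(x_n)\|$. □

No relation between $H_n$ and $H_{n+1}$ is required. With $H_n=\gamma I$, Theorem 4.2 gives finite length for quasiconvex functions over the whole range $0<\gamma<2/L$.

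## 5. Conclusion

For differentiable quasiconvex functions on $\mathbb R^d$, averaging with $\sup_n\lambda_n<1$ gives finite length to every bounded orbit of descent steps taken at a uniformly acute angle to the negative gradient. The inequality $\psi(Tx)\le\psi(x)$ thus takes the place of nonexpansiveness and its asymptotic variants. In particular, any fixed under-relaxation makes Cauchy's method converge on continuously differentiable convex functions with a nonempty bounded solution set. In infinite dimensions, descent and averaging alone do not ensure even weak convergence.
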